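# FUNCTION EVALUATION COMPLEXITY OF A DAI-LIAO TYPE THREE-TERM CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deng, Lv and Wan proved global convergence of a three-term conjugate gradient algorithm whose denominator carries a weight $\mu>0$ and whose step is found by Armijo-type backtracking with factor $\rho$. We study its worst-case cost of reaching a gradient tolerance $\epsilon$, in exact arithmetic, with unit initial trial step and in dimension $n\ge2$. The initial gap and the derivatives of orders $2,\dots,p$ are bounded by a fixed, sufficiently large constant. The algorithm needs $\Theta(\epsilon^{-2})$ iterations, but for $p=2$ it needs $\Theta(\epsilon^{-4})$ function evaluations, whatever its parameters are. For each $p\ge3$, the order $\epsilon^{-4}$ persists if and only if $\mu\le\rho$, which includes the published parameters. For $p\ge3$ the order is $\epsilon^{-2}$ when $\mu>1$, and it is $\epsilon^{-2}\log(1/\epsilon)$ when $\rho<\mu\le1$ and $n=2$.

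**Key words:** *three-term conjugate gradient method, Armijo-type line search, worst-case complexity, lower bound*

**Mathematics Subject Classification:** *90C30, 90C60*

## 1 Introduction

Armijo-type line searches are attractive for conjugate gradient methods because a trial step costs only one function value. Deng, Lv and Wan [5] combined such a search with a three-term direction. They proved $\liminf\|g_k\|=0$ for nonconvex functions with a Lipschitz gradient and a bounded level set, but gave no rate.

We ask how far this theorem can be strengthened to a bound on the work. Iterations and function evaluations turn out to behave very differently. The worst-case number of iterations is $\Theta(\epsilon^{-2})$, as for steepest descent. The worst-case number of function evaluations depends on the weight $\mu$ and the backtracking factor $\rho$ as shown below. Here $n\ge2$, and the initial gap and the derivatives of orders $2,\dots,p$ are bounded by a sufficiently large constant.

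| | $\mu\le\rho$ | $\rho<\mu\le1$ | $\mu>1$ |
|---|---|---|---|
| $p=2$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |
| $p\ge3,\ n=2$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-2}\log\frac1\epsilon)$ | $\Theta(\epsilon^{-2})$ |
| $p\ge3,\ n\ge3$ | $\Theta(\epsilon^{-4})$ | $\Omega(\epsilon^{-2}\log\frac1\epsilon)$, $O(\epsilon^{-3}\log\frac1\epsilon)$ | $\Theta(\epsilon^{-2})$ |

All entries but one are sharp. The experiments in [5] use $\mu=0.01$ and $\rho=0.3$. For these values, the number of evaluations can be of the order of the square of the number of iterations, for any fixed number of bounded derivatives.

Section 2 recalls the algorithm and discusses related work. Section 3 proves the upper bounds, Section 4 constructs the hard problems, and Section 5 concludes.

## 2 The Three-Term Method and Related Results

We wish to minimize $f:\mathbb R^n\to\mathbb R$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. With

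$$\overline{y_k}=\Big(I-\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}\Big)y_k,\qquad D_k=|d_k^T\overline{y_k}|+\mu\|g_{k+1}\|^2,$$

the direction of [5] is

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-s_k)}{D_k}d_k+\frac{g_{k+1}^Td_k}{D_k}(s_k-y_k).$$

Since $s_k$ is parallel to $d_k$, the two terms containing $s_k$ cancel. Hence

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)d_k-(g_{k+1}^Td_k)y_k}{D_k}.\tag{2.1}$$

This is the three-term form of Zhang, Zhou and Li [11] with a different denominator. In particular, $g_k^Td_k=-\|g_k\|^2$. The line search condition of [5] is therefore $\Phi_k(\alpha)<0$, where

$$\Phi_k(\alpha)=f(x_k+\alpha d_k)-f(x_k)+\delta_1\alpha\|g_k\|^2+\delta_2\alpha^2\|d_k\|^2.$$

**Algorithm 2.1** (DLTTCG [5]). Fix $\rho,\delta_1\in(0,1)$ and $\mu,\delta_2>0$.

Step 1. Given $x_0$, put $d_0=-g_0$ and $k=0$.

Step 2. Stop if $\|g_k\|_\infty<\epsilon$.

Step 3. Test $j=0,1,\dots$ until $\Phi_k(\rho^j)<0$. Call the last exponent $j_k$, and put $\alpha_k=\rho^{j_k}$ and $x_{k+1}=x_k+\alpha_kd_k$.

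Step 4. If $g_{k+1}\neq 0$, form $d_{k+1}$ by (2.1). Increase $k$ by one and go to Step 2.

Let $K$ be the index at which the algorithm stops. The line searches use $\sum_{k<K}(j_k+1)$ function evaluations.

Nonconvex complexity bounds are known for conjugate gradient methods that were designed to admit them. Chan--Renous-Legoubin and Royer [3] use a restart test. Neumaier, Kimiaei and Azmi [8] give a method that needs $O(\epsilon^{-2})$ function and gradient evaluations. Kimiaei and Babaie-Kafaki [7] enforce $\|d_k\|\le C\|g_k\|$ by a safeguard, and Zhao [12] builds a similar bound into a three-term formula. Under such a bound and sufficient descent, each backtracking search takes $O(1)$ trials. Algorithm 2.1 has no such bound, and we know of no earlier complexity result for it.

On the negative side, Das Gupta, Freund, Sun and Taylor [4] give slow examples for classical conjugate gradient methods with exact line search. Varner and Patel [10] make the cost of Armijo backtracking grow exponentially, on functions whose gradient is not globally Lipschitz. In our examples the derivative bounds are uniform, and the cost comes from the recurrence (2.1) itself.

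We borrow two ideas. Prescribing the iterates and then fitting a function to them follows Powell [9] and Cartis, Gould and Toint [2]. The almost monotone quantity in Lemma 3.6 is an analogue of the one in Akaike's analysis of steepest descent [1].

## 3 Upper Bounds on the Cost of the Algorithm

Fix an integer $p\ge2$ and a number $L>0$.

**Assumption 3.1.** The set $\{x: f(x)\le f(x_0)\}$ is bounded, and $f(x_0)-\inf f\le L$.

**Assumption 3.2.** $f\in C^p(\mathbb R^n)$, and the operator norms of its derivatives satisfy $\|\nabla^if(x)\|\le L$ for all $x$ and $2\le i\le p$.

Let $\mathrm{NI}(\epsilon)$ and $\mathrm{NF}(\epsilon)$ be the suprema of $K$ and of $\sum_{k<K}(j_k+1)$ over all such pairs $(f,x_0)$. We take $\epsilon\le1/2$. Positive constants $c,C$ and those in $O(\cdot)$ may depend on $p,L,\rho,\mu,\delta_1,\delta_2$, but not on $\epsilon$, $n$ or the problem. For $k<K$, put

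$$a_k=\|g_k\|\ge\epsilon,\qquad\sigma_k=\|s_k\|,\qquad r_k=\frac{\|d_k\|}{a_k}\ge1,\qquad t_k=\frac{\|d_k+g_k\|}{a_k}=\sqrt{r_k^2-1}.$$

### 3.1 Functions with a Lipschitz gradient

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, we have $a_k\le C$ and*

$$\sum_{k<K}(\alpha_ka_k^2+\sigma_k^2)\le C,\qquad\alpha_k\ge c/r_k^2.\tag{3.1}$$

*For $k+1<K$,*

$$t_{k+1}\le\frac{\|d_k\|\|y_k\|}{D_k}\le\frac{L\sigma_k^2}{\mu\alpha_ka_{k+1}^2}.\tag{3.2}$$

*Proof.* The descent lemma gives $a_k^2\le2L(f(x_k)-\inf f)\le2L^2$. It also gives $\Phi_k(\alpha)<0$ whenever $0<\alpha r_k^2(L/2+\delta_2)<1-\delta_1$, which bounds $\alpha_k$ from below. The sum in (3.1) is bounded by adding the inequalities $\Phi_k(\alpha_k)<0$. Finally, (3.2) follows from (2.1), because the matrix $d_ky_k^T-y_kd_k^T$ has norm at most $\|d_k\|\|y_k\|$. □

**Theorem 3.4.** *For every $p\ge2$, $\mathrm{NI}(\epsilon)=O(\epsilon^{-2})$ and $\mathrm{NF}(\epsilon)=O(\epsilon^{-4})$.*

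*Proof.* Let $i+1<K$ and $\omega=L\sigma_i/\epsilon$. Then $\|y_i\|/a_{i+1}\le\omega$ and $a_i/a_{i+1}\le1+\omega$. By (3.2) and $\omega/\mu\le1/4+\omega^2/\mu^2$,

$$r_{i+1}\le1+r_i\,\omega(1+\omega)/\mu\le(1+r_i/4)\exp(C\sigma_i^2/\epsilon^2).$$

The factor $1+r_i/4$ is at most $r_i/2$ if $r_i\ge4$, and at most $2r_i$ in any case. For $k<K$, let $k'$ count the indices $i<k$ with $r_i<4$. By (3.1), $k'\le C\epsilon^{-2}$. Since $r_0=1$,

$$0\le\log r_k\le(2k'-k)\log2+C\epsilon^{-2}.$$

Thus both $k$ and $\log r_k$ are $O(\epsilon^{-2})$. By (3.1), so is $j_k$. □

### 3.2 Functions with a Lipschitz Hessian

In this subsection $p\ge3$. We first show that a direction can stay long only if the steps obey rigid relations. Put $h=2\delta_2$, and for $i+1<K$ define

$$E_i=1+\sigma_i^2/\epsilon^2,\qquad\eta_i'=E_i(1/r_i+1/r_{i+1}),\qquad\eta_i=\sigma_i+\eta_i',$$

$$u_i=s_i/\sigma_i,\qquad w_i=y_i/\sigma_i,\qquad q_i=g_{i+1}/\sigma_i,\qquad Y_i=\|q_i\|^2,$$

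$$b_i=w_i-(u_i^Tw_i)u_i,\qquad z_i=\|b_i\|\le L,\qquad\kappa_i=(Y_i-h^2)/h,\qquad v_i=\kappa_iu_i+b_i.$$

In the next two proofs we drop the index $i$ and write $+$ for $i+1$.

**Lemma 3.5.** *If $\eta_i$ is sufficiently small, then:*

(a) *$a_i\le L\sigma_i$, $\ h^2/4\le Y_i\le2L^2$, and $g_i^Tg_{i+1}/(a_ia_{i+1})=O(\eta_i)$.*

(b) *Both $u_i^Tw_i$ and $u_i^Tq_i$ equal $-h+O(\eta_i)$, and $a_i^2/\sigma_i^2+Y_i=h^2+z_i^2+O(\eta_i)$.*

(c) *$d_{i+1}=\lambda_i\|d_i\|(h/Y_i)(v_i+O(\eta_i))$ with $0<\lambda_i\le1/\mu$.*

*Proof.* Put

$$\nu=1/r+1/r_+,\qquad\omega=a/(r\sigma)=-u^Tg/\sigma,\qquad\zeta=g^Tg_+/a_+^2.$$

Since $r_+$ is large, $1/t_+\le2\nu$. If $a\le2L\sigma$, then $\omega\le2L/r$. Otherwise $a_+\ge a/2$, and (3.2) gives $t_+\le4L/(\mu\omega)$. In both cases $\omega=O(\nu)$.

For a trial step of length $\sigma'\in\{\sigma,\sigma/\rho\}$, Taylor's formula gives

$$\frac{\Phi_i(\sigma'/\|d\|)}{\sigma'^2}=-(1-\delta_1)\omega\frac{\sigma}{\sigma'}+\frac{u^Tw+h}{2}+O(\sigma).\tag{3.3}$$

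The length $\sigma$ was accepted, so $u^Tw\le-h+O(\eta)$. Hence $u^Tq=u^Tw-\omega\le-h/2$, and $Y\ge h^2/4$. Now (3.2) gives $\alpha\le L/(\mu Yt_+)<1$. Therefore the length $\sigma/\rho$ was tested and rejected, and (3.3) gives $u^Tw\ge-h-O(\sigma)$. This proves the first two estimates in (b).

The definition of $\overline y$ yields

$$d^T\overline y=a^2+\zeta\,d^Tg_+=\sigma\|d\|(\omega+\zeta\,u^Tq).$$

By (3.2), $|d^T\overline y|\le D\le L\sigma\|d\|/t_+$. Thus $\zeta=O(\nu)$. The identity $\|w\|^2=a^2/\sigma^2+(1-2\zeta)Y$ now gives $a\le L\sigma$, $Y\le2L^2$ and the rest of (b). The cosine in (a) equals $\zeta a_+/a$, and $a_+/a\le2L\sigma/\epsilon\le CE$. This completes (a).

With $\lambda=a_+^2/D\le1/\mu$, formula (2.1) reads

$$d_++g_+=\lambda\|d\|\Big((1-\zeta)u-\frac{u^Tq}{Y}w\Big)=\lambda\|d\|\frac hY(v+O(\eta)).$$

Since $\|g_+\|=\|d_++g_+\|/t_+$, the term $g_+$ can be absorbed in the error. □

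For $i+3<K$, put

$$\bar\eta_i=\eta_i+\eta_{i+1}+\eta_{i+2},\qquad\theta_i=\sigma_{i+1}/\sigma_i.$$

We also write $Q_i=(h^2+z_i^2-Y_i)/Y_i$.

**Lemma 3.6.** *There is a constant $z_*\in(0,h/2]$ such that the following holds whenever $\xi>0$ is sufficiently small and $\bar\eta_i\le\xi^3$. All constants are independent of $\xi$.*

(a) *$j_{i+1}\le j_i+C$. If $z_i<z_*$, then $j_{i+1}\le j_i-1$.*

(b) *If $z_i\ge z_*$, then $z_{i+1}\ge z_i-C\bar\eta_i$. If also $n=2$, then $z_{i+1}\le z_i+C\bar\eta_i$.*

(c) *If $z_i\ge z_*$ and $z_{i+1}\le z_i+\xi^2$, then $c\le\theta_i\le C$ and*

$$\alpha_{i+1}/\alpha_i\ge\mu\theta_i^2-C\xi,\tag{3.4}$$

$$\theta_i^{-2}=Q_i+O(\xi)=Q_{i+1}+O(\xi),\tag{3.5}$$

$$\min\{|\theta_i-1|,\ |\theta_i-h/z_i|\}=O(\sqrt\xi).\tag{3.6}$$

*Proof.* (a) Let $V=\|v\|=\sqrt{\kappa^2+z^2}$. By Lemma 3.5, $\theta\ge a_+/(L\sigma)\ge h/(2L)$ and

$$\frac{\alpha_+}{\alpha}=\theta\frac{\|d\|}{\|d_+\|}\ge\frac{\mu\theta Y}{h(V+C\bar\eta)}.\tag{3.7}$$

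Lemma 3.5(b) gives $h^2-C\eta\le Y\le h^2+z^2+C\eta$, so $V\le C(z+\eta)$. Hence $\alpha_+/\alpha\ge c/(z+\xi^3)$. This is bounded away from zero, and it exceeds one if $z<z_*$ with $z_*$ and $\xi$ small. We fix such a $z_*$.

(b) Let $Z=\nabla^2f(x_{i+1})+hI$. By the Lipschitz continuity of the Hessian and Lemma 3.5(b),

$$Zu_l=b_l+O(\bar\eta),\qquad u_l^TZu_l=O(\bar\eta),\qquad l=i,i+1,i+2.\tag{3.8}$$

Since $V\ge z_*$, Lemma 3.5(c) gives $u_+=v/V+O(\bar\eta)$. The unit vector $e=(zu-\kappa b/z)/V$ is orthogonal to $v$, and

$$Vu=\kappa u_++ze+O(\bar\eta).\tag{3.9}$$

The symmetry of $Z$ gives $Vu^Tb_+=Vb^Tu_++O(\bar\eta)=z^2+O(\bar\eta)$. By (3.9) and $u_+^Tb_+=0$, it follows that

$$e^Tb_+=z+O(\bar\eta).\tag{3.10}$$

Thus $z_+\ge z-C\bar\eta$. If $n=2$, then $e$ and $v/V$ form an orthonormal basis and $v^Tb_+=O(\bar\eta)$, so $z_+=z+O(\bar\eta)$.

(c) Write $\simeq$ for equality up to $O(\xi)$. By (3.10),

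$$\|b_+-ze\|^2=z_+^2-z^2+O(\xi^3)=O(\xi^2),$$

so $b_+\simeq ze$. We have $q^Tu\simeq-h$ and $q^Tu_+=-\|q\|/r_+\simeq0$. Hence (3.9) gives

$$q^Tw_+\simeq q^Tb_+\simeq z\,q^Te\simeq-hV.$$

On the other hand, $w_+=q_+-q/\theta$, and $q^Tq_+\simeq0$ by Lemma 3.5(a). Therefore

$$1/\theta\simeq hV/Y.\tag{3.11}$$

So $c\le\theta\le C$, and (3.7) yields (3.4).

Next, $Vu\simeq\kappa u_++ze$. By Lemma 3.5(c), also $\|v_+\|u_{i+2}\simeq v_+\simeq\kappa_+u_++ze$. Evaluate the quadratic form of $Z$ on these two vectors, using (3.8) and (3.10):

$$2\kappa z^2+z^2e^TZe\simeq0\simeq2\kappa_+z^2+z^2e^TZe.$$

Hence $\kappa_+\simeq\kappa$, that is, $Y_+\simeq Y$. At the index $i+1$, Lemma 3.5(b) says $Y/\theta^2+Y_+\simeq h^2+z_+^2$. This gives (3.5).

Comparing (3.5) with (3.11), we get

$$0\simeq h^2V^2-Y(h^2+z^2-Y)=(Y-h^2)(2Y-h^2-z^2).$$

One of the two factors is $O(\sqrt\xi)$. In the first case $Q=z^2/h^2+O(\sqrt\xi)$, and in the second $Q=1+O(\sqrt\xi)$. This proves (3.6). □

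Inequality (3.4) explains both thresholds. When consecutive steps have the same length, $\alpha_{i+1}/\alpha_i$ is at least about $\mu$. This ratio is an integer power of $\rho$. So $j_i$ cannot increase if $\mu>\rho$, and it must decrease if $\mu>1$.

**Theorem 3.7.** *Let $p\ge3$. If $\mu>1$, then $\mathrm{NF}(\epsilon)=O(\epsilon^{-2})$. If $\rho<\mu\le1$, then $\mathrm{NF}(\epsilon)=O(\epsilon^{-3}\log(1/\epsilon))$ in every dimension, and $\mathrm{NF}(\epsilon)=O(\epsilon^{-2}\log(1/\epsilon))$ for $n=2$.*

*Proof.* Put $\Delta=1$ if $\mu>1$, and $\Delta=0$ otherwise. Choose $0<\tau_0<\tau_1<1$ with $\mu\tau_0^2>\rho^{1-\Delta}$. Then fix a sufficiently small $\xi$. In this proof $C$ may depend on $\xi$, while the constants in terms of the form $O(\xi^s)$ do not.

*Step 1: a window ending at $k$.* For $k<K$, let

$$S_k=1+\sum_{i<k}\frac{E_i}{(k-i)^2}.$$

By (3.1) and Theorem 3.4,

$$\sum_{k<K}S_k\le C\epsilon^{-2}.\tag{3.12}$$

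Fix $k$, and let $l\le k$ be the largest index with $r_l\le8\xi^{-3}S_k(k-l+1)^4$. It exists because $r_0=1$. Put $m=k-l+1$ and $\Lambda=\log(2mS_k)$. By (3.1), $j_l\le C\Lambda$. If $l=k$, this is already the bound needed in Step 4, so assume $l<k$.

Since $E_i\le S_k(k-i)^2$, we have $\log E_i\le2\Lambda$ for $l\le i<k$. The maximality of $l$ gives

$$\sum_{l<i<k}\eta_i'\le\frac{\xi^3}{4}\sum_{l<i<k}\frac1{(k-i)^2}\le\frac{\xi^3}2.\tag{3.13}$$

For $l<i<k$, either $\sigma_i\ge\xi^3/2$ or Lemma 3.5 applies. In both cases $a_i\le C\sigma_i$, so $1/\alpha_i=r_ia_i/\sigma_i\le Cr_i$. Also, (3.2) gives $r_{i+1}\le CE_i/\alpha_i$ for $l\le i<k$. Together with (3.1), these facts yield

$$j_{i+1}\le j_i+C\Lambda\quad(l\le i\le k-2),\qquad j_k\le C(j_{k-1}+\Lambda).\tag{3.14}$$

*Step 2: exceptional indices.* Call $i\in[l,k-2]$ exceptional in any of the following cases:

1. $i=l$ or $i=k-2$;
2. case 1 fails and $\bar\eta_i>\xi^3$;
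3. cases 1 and 2 fail, $z_i\ge z_*$ and $z_{i+1}>z_i+\xi^2$.

In case 2, (3.13) forces $\sigma_i+\sigma_{i+1}+\sigma_{i+2}>\xi^3/2$. By (3.1), this happens at most $C$ times. If $n=2$, Lemma 3.6(b) excludes case 3.

In general, consider the bounded sequence $\max\{z_i,z_*\}$. For $l<i\le k-3$, its increment is at least $-C\bar\eta_i$. This follows from Lemma 3.6(b) when $\bar\eta_i\le\xi^3$, and from boundedness otherwise. In case 3 the increment exceeds $\xi^2$. Let $J$ be one plus the number of exceptional indices. By (3.13), (3.1) and the Cauchy–Schwarz inequality,

$$J\le C\Big(1+\sum_{l<i<k}\sigma_i\Big)\le C\sqrt m,\qquad\text{and}\quad J\le C\ \text{ if } n=2.\tag{3.15}$$

*Step 3: the other indices.* Consider a maximal interval of nonexceptional indices. If $z_i<z_*$, Lemma 3.6(a) gives $j_{i+1}\le j_i-\Delta$. If $z_i\ge z_*$ and $\theta_i\ge\tau_0$, then (3.4) gives $\rho^{j_{i+1}-j_i}>\rho^{1-\Delta}$, and again $j_{i+1}\le j_i-\Delta$.

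Suppose the interval contains an index with $z_i\ge z_*$ and $\theta_i<\tau_0$, and let $i_0$ be the first. By (3.6),

$$h/z_{i_0}\le\tau_0+O(\sqrt\xi)<1.$$

We claim that $z_i\ge z_*$ and $\theta_i\le\tau_1$ for all $i\ge i_0$ in the interval.

Assume this for $i_0,\dots,i-1$. Then $\sigma_{i_0},\dots,\sigma_i$ decrease geometrically from $\sigma_{i_0}\le\xi^3$, and $\sigma_{i+1}\le\xi^3$. With (3.13), this gives $\bar\eta_{i_0}+\dots+\bar\eta_{i-1}=O(\xi^3)$. By Lemma 3.6(b),

$$z_i\ge z_{i_0}-O(\xi^3)\ge h/2\ge z_*.$$

So Lemma 3.6(c) applies at both $i-1$ and $i$, and (3.5) gives $\theta_i=\theta_{i-1}+O(\xi)\le\tau_1+O(\xi)$. This excludes the first alternative in (3.6). Hence

$$\theta_i\le h/z_i+O(\sqrt\xi)\le\tau_0+O(\sqrt\xi)\le\tau_1,$$

and the claim follows by induction.

For these indices, $\epsilon/L\le\sigma_i\le\tau_1^{\,i-i_0}\epsilon\sqrt{E_{i_0}}$. Thus the interval contains at most $C\Lambda$ indices $i\ge i_0$. At each of them, $j_{i+1}\le j_i+C$ by Lemma 3.6(a).

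*Step 4: summation.* There are at most $J$ intervals. Adding the increments from Step 3 and (3.14), we obtain

$$0\le j_{k-1}\le-\Delta m+CJ\Lambda,\qquad j_k\le CJ\Lambda.\tag{3.16}$$

Both $m$ and $S_k$ are at most $C\epsilon^{-2}$. So (3.15) gives $j_k\le C\epsilon^{-1}\log(1/\epsilon)$, and $j_k\le C\log(1/\epsilon)$ if $n=2$. Multiplying by $K$ proves the bounds for $\rho<\mu\le1$.

If $\mu>1$, then (3.16) also gives $\sqrt m\le C\log(2mS_k)$. Hence both $\sqrt m$ and $\Lambda$ are at most $C\log(2S_k)$. Therefore $j_k\le C\log^2(2S_k)\le CS_k$, and (3.12) finishes the proof. □

## 4 Construction of Hard Problems

We work in $\mathbb R^2$ with coordinates $x=(x^{(1)},x^{(2)})$, and take $\epsilon$ sufficiently small. The constants in the constructions do not depend on $L$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to one near the origin and supported in the open unit disc. Let $\Pi=\{x:x^{(1)}+x^{(2)}\ge0\}$.

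### 4.1 Producing a long direction

Suppose that $g_k=(0,\beta)$, $g_{k+1}=(0,\beta')$ and $d_k=(T_k,-\beta)$. Then $\overline{y_k}=0$, and (2.1) gives

$$d_{k+1}=(T_{k+1},-\beta'),\qquad T_{k+1}=\frac{1-\beta/\beta'}{\mu}\,T_k.\tag{4.1}$$

We use this to pass from $d_0=-g_0$ to a very long direction in a bounded number of steps. For an integer $P\ge2$ and $a>0$, put

$$T_*=\frac{(1+1/a)^P(1+a)^{P-1}}{(1+\mu)\mu^{2P-1}}.$$

**Lemma 4.1.** *Given $p,P\ge2$ and $C_0>0$, there is $L$ with the following property. Let $a\ge\epsilon$ be sufficiently small and $T\in[\rho T_*,T_*]$. Let $F\in C^\infty(\mathbb R^2)$ be coercive, with*

$$F(0)=0,\quad\nabla F(0)=(0,-a),\quad F\ge-C_0,\quad\|\nabla^iF\|\le C_0\quad(2\le i\le p).$$

*Then there are $f\in C^\infty$ and $x_0$ satisfying Assumptions 3.1 and 3.2 such that $f=F$ near $\Pi$, and Algorithm 2.1 reaches $x_{2P}=0$ with $d_{2P}=(T,a)$.*

*Proof.* Prescribe $g_0=(-B,0)$ with $B\in(0,1]$. For $1\le k\le2P$, prescribe $g_k=(0,1)$ if $k$ is odd and $g_k=(0,-a)$ if $k$ is even. Formula (2.1) gives $d_1=(T_1,-1)$ with $T_1=B/(B^2+\mu)$, and (4.1) gives the later directions.

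For $B=1$ we obtain $T_{2P}=T_*$. By continuity, some $B\in(0,1]$ gives $T_{2P}=T$. Then $T_1\ge\rho/(1+\mu)$, $B\ge\mu T_1$, and $T_k\ge c/a$ for $k\ge2$.

We choose step lengths $\sigma_k=\alpha_k\|d_k\|$ and values $f_k$ backwards, with

$$f_{2P}=0,\qquad f_k=f_{k+1}+1+\sigma_k+\delta_2\sigma_k^2.$$

For $k=2P-1,\dots,2$, suppose that $f_{k+1}$ is bounded by a constant. Since $\rho<1$, there is a constant $M_k\ge4$ such that $\sigma_k\ge M_k$ implies

$$f_k+C_0<\delta_2\sigma_k^2/\rho^2.\tag{4.2}$$

Take $\alpha_k$ to be a power of $\rho$ with $\sigma_k\in[M_k,M_k/\rho]$. Then $f_k$ is bounded by a constant, and $\alpha_k<1$ for small $a$. Finally, put $\alpha_1=\alpha_0=1$, $x_{2P}=0$ and $x_k=x_{k+1}-\alpha_kd_k$.

These points lie in a fixed bounded set, and their first coordinates are separated by a positive constant. The steps with $k\ge2$ have slope $O(a)$. Hence $x_k^{(1)}\le-3$ and $x_k^{(2)}\le1+O(a)$ for $k<2P$.

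For a small constant $\tau\le1/2$, the functions $\chi_k(x)=\chi((x-x_k)/\tau)$, $k<2P$, therefore have disjoint supports that avoid $\Pi$. Define

$$f(x)=\Big(1-\sum_{k<2P}\chi_k(x)\Big)F(x)+\sum_{k<2P}\chi_k(x)\big(f_k+g_k^T(x-x_k)\big).$$

This function has the prescribed values and gradients. Each affine piece is positive on the support of its cutoff, so $f\ge-C_0$. Assumptions 3.1 and 3.2 hold with a constant $L$.

Since $\alpha_k\|g_k\|^2\le\sigma_k$, we have $\Phi_k(\alpha_k)\le-1$. For $k\ge2$, (4.2) shows that every trial $\alpha\ge\alpha_k/\rho$ is rejected. No prescribed gradient meets the stopping test. Thus the algorithm takes exactly the prescribed steps. □

From now on we number the iterates from the state produced by Lemma 4.1, so that $x_0=0$ and $d_0=(T,a)$. All later directions that we prescribe satisfy $d_k^T(1,1)>0$. Their trial points lie in $\Pi$, so it suffices to run the algorithm on $F$.

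Each example has $N=\lceil\epsilon^{-2}\rceil$ steps of length $O(\epsilon)$. To obtain coercivity, fix a smooth $\psi\ge0$ with $\psi(s)=0$ for $s\le0$ and $\psi(s)=s^2$ for $s\ge1$. Put

$$\Psi(x)=\psi(\|x\|-C_1/\epsilon),$$

where the constant $C_1\ge2$ is so large that $\Psi$ vanishes near $x_0,\dots,x_N$. The derivatives of $\Psi$ of orders $2,\dots,p$ are bounded uniformly in $\epsilon$. The sum of $\Psi$ and a linear function of slope $O(\epsilon)$ is coercive and uniformly bounded below.

Given a base function $F_0$, we impose prescribed gradients by setting

$$F(x)=F_0(x)+\sum_{k=0}^N\chi\Big(\frac{x-x_k}{\tau}\Big)\big(g_k-\nabla F_0(x_k)\big)^T(x-x_k).\tag{4.3}$$

Suppose that the points are at least $2\tau$ apart and $\|g_k-\nabla F_0(x_k)\|\le\Gamma$. Then $F(x_k)=F_0(x_k)$, $\nabla F(x_k)=g_k$, and

$$\|\nabla^i(F-F_0)\|\le C\,\Gamma\tau^{1-i},\qquad0\le i\le p.\tag{4.4}$$

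### 4.2 Lower bounds

**Proposition 4.2.** *Let $p=n=2$ and let $L$ be sufficiently large. For every choice of the parameters, $\mathrm{NF}(\epsilon)=\Omega(\epsilon^{-4})$.*

*Proof.* Choose an integer $m\ge1$ with $\mu^2\rho^{-m}>4$, and then $R>1$ with

$$(1+R)(1+1/R)=\mu^2\rho^{-m}.$$

Take $P=2$, $a=\epsilon$, and $T\in[\rho T_*,T_*]$ such that $\epsilon/T$ is a power of $\rho$. Prescribe $g_k=(0,-\epsilon)$ for even $k$ and $g_k=(0,R\epsilon)$ for odd $k$. By (4.1),

$$T_0=T,\qquad T_1=T(1+1/R)/\mu,\qquad T_{k+2}=\rho^{-m}T_k.$$

Let $\alpha_k$ be the power of $\rho$ for which $\ell_k=\alpha_kT_k/\epsilon$ lies in $(\rho,1]$, and put $x_{k+1}=x_k+\alpha_kd_k$. Then $\alpha_k=O(\epsilon^3)$. The sequence $\ell_k$ has period two, does not depend on $\epsilon$, and starts with $\ell_0=1$.

Fix $\lambda\in(1,\ell_1/\rho)$ and put

$$F_0(x)=-\lambda\delta_2\epsilon\,x^{(1)}+\Psi(x).$$

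Use (4.3) with $\tau=\nu\epsilon$, where $\nu<\rho/2$ is a small constant. Here $\Gamma=O(\epsilon)$. By (4.4), $|F-F_0|\le C\nu\epsilon^2$ with $C$ independent of $\nu$, and $F$ satisfies the hypotheses of Lemma 4.1 for $p=2$.

The prescribed step is accepted, since

$$\Phi_k(\alpha_k)=\delta_2\epsilon^2\ell_k(\ell_k-\lambda)+O(\epsilon^5)<0.$$

An earlier trial has $\ell=\alpha T_k/\epsilon\ge\ell_1/\rho>\lambda$. For $\nu$ small enough, it satisfies

$$\Phi_k(\alpha)\ge\delta_2\epsilon^2\ell(\ell-\lambda)-C\nu\epsilon^2>0.$$

So the algorithm follows the prescribed sequence. Since $j_{k+2}=j_k+m$, we get $\sum_{k<N}j_k\ge cN^2$. □

The third derivatives of this example are not uniformly bounded. In the next example the iterates zigzag across a quartic ridge, and the corrections are small in every fixed $C^p$ norm.

**Proposition 4.3.** *Let $n=2$, $p\ge2$, and let $L$ be sufficiently large. If $\mu\le\rho$, then $\mathrm{NF}(\epsilon)=\Omega(\epsilon^{-4})$. If $\mu\le1$, then $\mathrm{NF}(\epsilon)=\Omega(\epsilon^{-2}\log(1/\epsilon))$.*

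*Proof.* Put $\gamma=1/\rho$ for the first assertion and $\gamma=1$ for the second. In both cases $1\le\gamma\le1/\mu$.

*Step 1: the ridge.* Let $\ell=\epsilon/\delta_2$ and $\vartheta=1/\rho-1$, and define

$$W_0(s)=s^4-\big(\delta_2+(2+\vartheta^2)\ell^2\big)s^2,\qquad a=-2W_0'(\ell)=4\epsilon+4\vartheta^2\ell^3.$$

Let $W$ be $W_0$ times a smooth compactly supported cutoff with values in $[0,1]$ that equals one on $[-R-1,R+1]$. The constant $R$ is chosen below. Put

$$F_0(x)=-\frac a2\big(x^{(1)}+x^{(2)}\big)+W\big(x^{(1)}-x^{(2)}-\ell\big)-W(\ell)+\Psi(x).$$

We have $F_0\ge-C_2$ with $C_2$ independent of $R$ and $\epsilon$. Fix $R$ with $\delta_2R^2>C_2+1$.

Let $\hat u_k=(1,0)$ for even $k$ and $\hat u_k=(0,1)$ for odd $k$. Define the model iterates by $\hat x_0=0$ and $\hat x_{k+1}=\hat x_k+2\ell\hat u_k$. At these points the argument of $W$ alternates between $-\ell$ and $\ell$, so $\nabla F_0(\hat x_k)=-a\hat u_{k+1}$. Expanding the quartic gives, for $0\le s\le R$,

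$$F_0(\hat x_k+s\hat u_k)-F_0(\hat x_k)+\delta_2s^2=s^2\big((s-2\ell)^2-\vartheta^2\ell^2\big).\tag{4.5}$$

Here $C_1$ is taken so large, independently of $R$, that $\Psi$ vanishes at these points for small $\epsilon$. The right side of (4.5) equals $-4\vartheta^2\ell^4$ at $s=2\ell$. It is at least $12\vartheta^2\ell^4$ for $s\ge2\ell/\rho$.

*Step 2: an exact solution of the recurrence.* Suppose that $g_k=-ae_k$ and $d_k=a(e_k+t_ke_k')$, where $e_k,e_k'$ are orthonormal and $t_k\ge1/\mu$. For $\varphi\in(0,\pi/2]$, put

$$e_{k+1}=\cos\varphi\;e_k+\sin\varphi\;e_k',\qquad e_{k+1}'=\sin\varphi\;e_k-\cos\varphi\;e_k',\qquad g_{k+1}=-ae_{k+1}.$$

Let $\omega=\sin\varphi-t_k\cos\varphi$. In the basis $e_{k+1},e_{k+1}'$ we have

$$d_k=a(\cos\varphi+t_k\sin\varphi,\ \omega),\qquad y_k=a(\cos\varphi-1,\ \sin\varphi).$$

Substitution in (2.1) gives $d_{k+1}=a(e_{k+1}+t_{k+1}e_{k+1}')$, where

$$t_{k+1}=\frac{t_k+\omega}{\mu+|\omega|\sin\varphi}.$$

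At $\varphi=\arctan t_k$ this equals $t_k/\mu\ge\gamma t_k$. At $\varphi=\pi/2$ it equals $(t_k+1)/(\mu+1)\le t_k$. Hence some $\varphi$ with $|\varphi-\pi/2|\le1/t_k$ gives exactly $t_{k+1}=\gamma t_k$.

Take $P=p+5$, and $T\in[\rho T_*,T_*]$ such that $2\ell/T$ is a power of $\rho$. Start from $e_0=(0,1)$, $e_0'=(1,0)$ and $t_0=T/a\ge c\epsilon^{-P-1}$, and repeat this choice of $\varphi$. Put

$$\alpha_k=\frac{2\ell}{at_k}=\frac{2\ell}{T}\gamma^{-k},\qquad x_{k+1}=x_k+\alpha_kd_k=x_k+2\ell(e_k'+e_k/t_k).$$

Each $\alpha_k$ is a positive integer power of $\rho$.

Each step interchanges the two basis vectors, up to an error $O(\epsilon^{P+1})$. Adding at most $N$ such errors, we find for $k\le N$ that

$$e_k'=\hat u_k+O(\epsilon^{P-1}),\qquad e_k=\hat u_{k+1}+O(\epsilon^{P-1}),\qquad x_k=\hat x_k+O(\epsilon^{P-2}).\tag{4.6}$$

*Step 3: the line search.* Use (4.3) with $\tau=\ell/2$. By (4.6), $\Gamma=O(\epsilon^{P-2})$. So $\|\nabla^i(F-F_0)\|=O(\epsilon^{P-1-i})$ for $0\le i\le p$, and Lemma 4.1 applies to $F$.

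The trials up to $\alpha_k$ are at the points $x_k+s(e_k'+e_k/t_k)$ with $s\in\{2\ell,2\ell/\rho,2\ell/\rho^2,\dots\}$. For $s\le R$, the value of $\Phi_k$ differs from (4.5) by $O(\epsilon^{P-2})=o(\ell^4)$. Thus $s=2\ell$ is accepted, and every trial with $2\ell/\rho\le s\le R$ is rejected. In particular, $F(x_k)\le0$. A trial with $s>R$ is rejected because $F\ge-C_2-1$ and $\delta_2s^2>C_2+1$. Also $\|g_k\|_\infty\ge a/\sqrt2>\epsilon$, so the algorithm performs all $N$ prescribed steps.

If $\gamma=1/\rho$, then $j_k=j_0+k$, and the cost is at least $N^2/2$. If $\gamma=1$, then $j_k=\log_{1/\rho}(T/(2\ell))\ge c\log(1/\epsilon)$ for every $k<N$. □

The bounds of Sections 3 and 4 combine into the main result.

**Theorem 4.4.** *Fix $\rho,\delta_1\in(0,1)$, $\mu,\delta_2>0$ and an integer $p\ge2$. There is $L_0$ such that, for all $L\ge L_0$ and $n\ge2$, the worst-case cost of Algorithm 2.1 under Assumptions 3.1 and 3.2 satisfies the following as $\epsilon\to0$. The constants are independent of $n$.*

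(i) *$\mathrm{NI}(\epsilon)=\Theta(\epsilon^{-2})$.*

(ii) *If $p=2$ or $\mu\le\rho$, then $\mathrm{NF}(\epsilon)=\Theta(\epsilon^{-4})$.*

(iii) *If $p\ge3$ and $\rho<\mu\le1$, then*

$$c\,\epsilon^{-2}\log(1/\epsilon)\le\mathrm{NF}(\epsilon)\le C\epsilon^{-3}\log(1/\epsilon),$$

*and the lower bound gives the exact order when $n=2$.*

(iv) *If $p\ge3$ and $\mu>1$, then $\mathrm{NF}(\epsilon)=\Theta(\epsilon^{-2})$.*

*Proof.* The upper bounds are Theorems 3.4 and 3.7. For $n=2$, the lower bounds in (ii) and (iii) are Propositions 4.2 and 4.3.

For (i) and (iv), take $f(x)=-\epsilon x^{(1)}+\Psi(x)$ and $x_0=0$. While the iterates stay in the disc of radius $C_1/\epsilon$, we have $d_k=-g_k=(\epsilon,0)$. The steps have length at most $\epsilon$, so $K\ge\epsilon^{-2}$.

For $n>2$, add half the sum of the squares of the remaining coordinates and start these coordinates at zero. The runs are unchanged. □

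**Remark 4.5.** The convergence proof in [5] rests on the boundedness of the directions while $\|g_k\|\ge\epsilon$ (Lemma 3.7 there). In case (ii), our proofs show that the worst-case value of $\max_{k<K}\|d_k\|$ is $\exp(\Theta(\epsilon^{-2}))$.

**Remark 4.6.** The extra cost can be avoided by changing the trial steps to $\rho^j\|g_k\|^2/\|d_k\|^2$, a scaling used by Grippo and Lucidi [6]. Lemma 3.3 and the iteration bound of Theorem 3.4 then hold with the same proofs. The acceptance condition in the proof of Lemma 3.3 gives $j_k\le C$. So the modified algorithm needs $O(\epsilon^{-2})$ evaluations for every $\mu>0$.

## 5 Conclusions

The convergence theorem of Deng, Lv and Wan can be strengthened to $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-4})$ function evaluations, and neither order can be lowered on the class of functions with a Lipschitz gradient. Further smoothness lowers the second order exactly when the weight $\mu$ exceeds the backtracking factor $\rho$.

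These are worst-case statements in exact arithmetic. The hard functions depend on $\epsilon$, and the diameters of their level sets grow as $\epsilon\to0$. One case remains open: for $p\ge3$, $n\ge3$ and $\rho<\mu\le1$, our bounds differ by a factor $1/\epsilon$.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Annals of the Institute of Statistical Mathematics* 11 (1959) 1–16.

[2] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM Journal on Optimization* 20 (2010) 2833–2852.

[3] R. Chan--Renous-Legoubin and C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO Journal on Computational Optimization* 10 (2022) 100044.

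[4] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[5] S. Deng, J. Lv and Z. Wan, A new Dai-Liao type of conjugate gradient algorithm for unconstrained optimization problems, *Pacific Journal of Optimization* 15 (2019) 237–248.

[6] L. Grippo and S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method, *Mathematical Programming* 78 (1997) 375–391.

[7] M. Kimiaei and S. Babaie-Kafaki, Safeguarded learning-assisted nonlinear conjugate gradient methods, arXiv:2611.25707.

[8] A. Neumaier, M. Kimiaei and B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, *Numerical Algorithms* (2024).

[9] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: *Numerical Analysis*, Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, pp. 122–141.

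[10] C. Varner and V. Patel, The challenges of optimization for data science, arXiv:2404.09810.

[11] L. Zhang, W. Zhou and D.H. Li, A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence, *IMA Journal of Numerical Analysis* 26 (2006) 629–640.

[12] W. Zhao, Preconditioned three-term conjugate gradient framework for nonconvex finite minimax problems, arXiv:2609.13754.
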